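\documentclass[journal, twocolumn]{IEEEtran}

\usepackage{amsmath, amssymb, amsthm}
\usepackage{paralist}
\usepackage{cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ip}[2]{\langle #1, #2 \rangle}
\DeclareMathOperator{\Leb}{Leb}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}

\begin{document}

\title{Stationary Response and Spontaneous Torsion of Randomly Forced Duhem-Type Hysteretic Structures}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Duhem-type models of hysteresis, notably the Bouc-Wen model, are routinely used to compute the stationary response of yielding structures to random loads. Such computations presuppose that this response exists and is unique. This article examines that premise for N-DOF structures made of linear springs, linear dashpots, and saturating rate-independent Duhem elements, under white or linearly filtered white noise. Suppose that the initial stiffness is positive definite, that the noise controls the initial linear model, and that no two elements have proportional deformations. It is shown that a stationary law exists if and only if every mode engages a dashpot or a hysteretic element. The law is then unique, has a density, and is approached exponentially fast. Viscous damping is not needed. Without controllability, uniqueness can fail even if every mode is damped. Consider a symmetric floor on two identical Bouc-Wen elements of class I, with positive post-yield stiffness, any mass-proportional damping, and purely lateral white noise of any positive intensity. For an open set of torsional frequencies of positive lower density, the floor is shown to have a second stationary law, under which it twists persistently.
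\end{abstract}

\section{Introduction}\label{sec:introduction}

A Duhem element is a hysteretic spring whose tangent stiffness depends on its current state and on the direction in which it is being deformed. The Dahl model \cite{dahl} and the Bouc-Wen model \cite{bouc, wen} are familiar examples, and Ref. \cite{survey} surveys the subject. The Bouc-Wen model owes much of its popularity to the theory of random vibration, where it is used to estimate the stationary statistics of yielding structures (e.g., see Refs. \cite{wen, baber, hurtado}). These estimates concern a stationary law whose existence and uniqueness are usually taken for granted.

In Ref. \cite{mm}, which extends a result of Ref. \cite{imr}, Milehins and Marghitu proved that each free motion of a 1-DOF Duhem-type oscillator tends to one point of a continuum of equilibria. They named external disturbances and N-DOF systems among the directions that remain open. The present article treats the two together, for random disturbances.

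The elements considered below have the form\footnote{Appendix \ref{sec:NCF} explains the notation.}
\begin{equation}\label{eq:element}
\dot z = \psi(z,u) \triangleq a^+(z)\max(u,0) + a^-(z)\min(u,0)
\end{equation}
Here, $u \in \R$ is the rate of deformation, $z \in I \triangleq [z^-,z^+]$ is the hysteretic force, $z^-<0<z^+$, and $a^\pm : I \longrightarrow \R$ are Lipschitz continuous functions such that
\begin{gather}
\forall z \in (0,z^+).\; 0 < a^+(z) < 1 \leq a^-(z) \label{eq:s1}\\
\forall z \in (z^-,0).\; 0 < a^-(z) < 1 \leq a^+(z) \label{eq:s2}\\
a^+(z^+) = a^-(z^-) = 0 \label{eq:s3}
\end{gather}
In particular, $a^\pm(0)=1$. This is the rate-independent case of the element of Ref. \cite{mm}, with two changes: Eq. \eqref{eq:s3} makes the force saturate, and purely elastic unloading is allowed.

A structure with $N$ degrees of freedom and $M \geq 1$ elements $\psi_1,\ldots,\psi_M$ is described by\footnote{A positive definite mass matrix and positive stiffness coefficients of the elements are absorbed by linear changes of $q$ and $z_i$.}
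\begin{equation}\label{eq:main}
\begin{cases}
dq = v\,dt\\
dv = (-Kq - Cv - B^{\top} z + L\xi)\,dt + G_0\,dW\\
d\xi = F\xi\,dt + G_1\,dW\\
\dot z_i = \psi_i(z_i, u_i), \quad u_i \triangleq \ip{b_i}{v}
\end{cases}
\end{equation}
Here, $q,v \in \R^N$, and the nonzero vectors $b_i$ are the rows of $B$. The matrices $K$ and $C$ are symmetric and positive semidefinite, and the initial stiffness $K_0 \triangleq K + B^{\top}B$ is positive definite. $W$ is a standard Wiener process of any finite dimension, and $\xi$ is the state of an optional filter, whose matrix $F$ is Hurwitz.

Write $Y \triangleq (q,v,\xi) \in \R^D$, and call $(Y,z)$ the \emph{full state}. Translating $q$ by an element of $\ker K$ does not affect the dynamics. The \emph{state} $X$ is, therefore, defined as the full state with $q$ taken modulo $\ker K$. Replacing $z$ with $Bq$ yields the \emph{initial linear model}
\begin{equation}\label{eq:linear}
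dY = A_0 Y\,dt + G\,dW
\end{equation}
The following conditions will be referred to:
\begin{compactitem}
\item[(H1)] The pair $(A_0,G)$ is controllable.
\item[(H2)] No two of the vectors $b_i$ are parallel.
\item[(H3)] No eigenvector $\phi$ of $K$ has $C\phi = 0$ and $B\phi = 0$.
\end{compactitem}

The article has two main results. The first, Theorem \ref{thm:main}, states that, under (H1) and (H2), a stationary law exists if and only if (H3) holds, and that it is then unique, absolutely continuous, and exponentially mixing. The three conditions are linear-algebraic and do not involve the hysteresis laws. They hold, for instance, for undamped Bouc-Wen shear buildings of any height that are shaken by a single white ground acceleration.

The second result, Theorem \ref{thm:torsion}, shows that (H1) cannot be dropped, although a damped linear structure has a unique stationary law without it. It concerns a symmetric floor on two identical elements under lateral white noise, with positive post-yield stiffness and mass-proportional damping. Under a regularity condition that the Bouc-Wen model satisfies, the floor has a stationary law with persistent torsion for an open set of torsional frequencies of positive lower density. The cause is the jump of the tangent stiffness at every reversal of the velocity, however brief. The Bouc-Wen model is known to violate Drucker's postulate on short unloading-reloading paths \cite{ck}, and the stability of such models has long been questioned \cite{sandler}. Theorem \ref{thm:torsion} exhibits a long-time consequence of this behavior, which cannot occur in the damped floor if its elements are elastic-perfectly-plastic.

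The closest rigorous results concern elastoplastic oscillators that are described by variational inequalities. For the 1-DOF elastic-perfectly-plastic oscillator, ergodicity was established in Refs. \cite{bt, bm}, exponential mixing in Ref. \cite{mnr}, and the growth of the plastic deformation was described in Ref. \cite{bm2}. Smooth approximations were studied in Ref. \cite{lm}. For the damped bilinear oscillator, Ref. \cite{giw} proves existence and leaves uniqueness open. No counterpart of either main result appears to have been published for Duhem elements. Induced torsion of symmetric nonlinear structures under harmonic loads was studied by approximate methods in Refs. \cite{tso, pekau}.

Several general ideas are borrowed. Mixing is deduced from approximate and solid controllability, as in Refs. \cite{shirikyan, raquepas}. The work lies in verifying these properties: Eq. \eqref{eq:main} is not smooth, it has a continuum of equilibria, and its linearization at the origin is never controllable, because it conserves $Bq-z$. The passage from a positive transverse Lyapunov exponent to a second stationary law follows the principle of Refs. \cite{benaim, czh}, with an irreducibility argument in the spirit of Ref. \cite{fk}. The use of subharmonicity to study Lyapunov exponents goes back to Refs. \cite{herman, cs}.

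The material is arranged in the following way:
\begin{compactitem}
\item Section \ref{sec:bounds} constructs the solutions and bounds their moments.
\item Section \ref{sec:mixing} establishes convergence to a unique stationary law.
\item Section \ref{sec:torsion} establishes spontaneous torsion.
\item Section \ref{sec:BW} specializes both results to Bouc-Wen structures.
\item Section \ref{sec:conclusions} discusses the limitations and open problems.
\item Appendix \ref{sec:NCF} collects the notation and auxiliary results.
\end{compactitem}

\section{Global Existence and Moment Bounds}\label{sec:bounds}

A \emph{control} is a continuous path $w$ with $w(0)=0$ that is substituted for $W$ in the integral form of Eq. \eqref{eq:main}. The motion is \emph{free} if $w=0$.

\begin{proposition}\label{thm:existence}
For every initial state and every control, Eq. \eqref{eq:main} has a unique global solution. On bounded time intervals, the solution depends on the initial state and the control in a manner that is Lipschitz on bounded sets. For a fixed control, the map $X(0) \mapsto X(t)$ has a locally Lipschitz inverse on its image.
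\end{proposition}
\begin{proof}
Extend $a_i^\pm$ continuously by constants outside $I_i$. Then, $(Y-Gw,z)$ solves an ordinary differential equation whose right-hand side is locally Lipschitz and grows at most linearly in the state. Each $I_i$ is positively invariant, since $\psi_i \leq 0$ for $z_i \geq z_i^+$ and $\psi_i \geq 0$ for $z_i \leq z_i^-$. Gronwall's inequality, applied in both directions of time, gives the remaining claims.
\end{proof}

Thus, $X$ is a Feller process. Denote its transition kernels by $P_t$. If $\mathcal{O}$ is open, then $P_t(\cdot,\mathcal{O})$ is lower semicontinuous. Since the Wiener measure has full support, this function is positive at every state that some control steers into $\mathcal{O}$ at time $t$.

Define the plastic deformation $p \triangleq Bq - z$. By Eqs. \eqref{eq:element}--\eqref{eq:s3},
\begin{equation}\label{eq:p}
|\dot p_i| \lesssim |z_i||u_i|, \quad z_i \dot p_i \geq 0, \quad z_iu_i>0 \Rightarrow \dot p_i \neq 0
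\end{equation}
The counterpart of the Lyapunov function of Ref. \cite{mm} is
\begin{equation}
\mathcal{V} \triangleq \tfrac12 \left( \ip{Kq}{q} + |v|^2 + |z|^2 \right)
\end{equation}
Under a continuously differentiable control,
\begin{equation}\label{eq:dV}
\dot{\mathcal{V}} = -\ip{Cv}{v} - \sum_i |z_i||\dot p_i| + \ip{v}{L\xi + G_0\dot w}
\end{equation}

\begin{lemma}\label{thm:modes}
Suppose that (H3) holds. If $\ddot v = -Kv$, $Cv=0$, and $Bv=0$ on a non-degenerate interval, then $v=0$ there.
\end{lemma}
\begin{proof}
The function $v$ is a combination of the linearly independent functions $1$, $t$, $\cos \omega t$, $\sin \omega t$, where $\omega^2$ runs over the positive eigenvalues of $K$. Each coefficient lies in an eigenspace of $K$ and in $\ker C \cap \ker B$. Thus, it vanishes.
\end{proof}

Define $y \triangleq (K^{1/2}q,v)$ and
\begin{equation}
U(Y) \triangleq |y| + (1+\lVert L \rVert)\int_0^{+\infty} |e^{tF}\xi|\,dt
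\end{equation}
Then, $U$ is a norm on $\R^D$ modulo $\ker K$.

\begin{proposition}\label{thm:moments}
Suppose that (H3) holds. Then, there exist $T,\nu_0>0$ with the following property. For every $\nu \in (0,\nu_0]$, the function $\mathcal{W} \triangleq e^{\nu U}$ satisfies $P_t\mathcal{W} \lesssim \mathcal{W}$ for $t \in [0,T]$, and $P_T \mathcal{W} \leq \varrho\mathcal{W} + R$ for some $\varrho \in (0,1)$ and $R>0$.
\end{proposition}
\begin{proof}
Let $A$ be the matrix of the first three lines of Eq. \eqref{eq:main} with $B^{\top}z$ deleted. Define
\[
Z(t) \triangleq \int_0^t e^{(t-t')A}G\,dW(t'), \qquad \tilde Y \triangleq Y - Z
\]
Then, $d\tilde Y/dt = A\tilde Y - (0,B^{\top}z,0)$. Hence, almost everywhere,
\begin{equation}\label{eq:dU}
\frac{d}{dt}U(\tilde Y) \leq -|\tilde\xi| - \frac{\ip{C\tilde v}{\tilde v} + \ip{z}{B\tilde v}}{|\tilde y|} \leq c_1
\end{equation}
where the fraction is read as $0$ if $\tilde y=0$. The same calculation with $z$ deleted shows that $e^{tA}$ does not increase $U$. Therefore, $\E U(Z(t)) \leq c_2\sqrt t$ by the It\^o isometry. Equation \eqref{eq:dU} also gives
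\begin{equation}\label{eq:dom}
U(Y(t)) - U(Y(0)) \leq c_1t + U(Z(t))
\end{equation}
Since $Z$ is Gaussian, the first claim follows for any $T$ and $\nu$.

Write $Y^*(t) \triangleq e^{tA}Y^*$, and consider the compact set
\[
\mathcal{S} \triangleq \{ Y^* : U(Y^*) = U(Y^*(1)) = 1 \}
\]
If $Y^* \in \mathcal{S}$, then $\xi^*=0$, $Cv^*=0$, and $|y^*|=1$ on $[0,1]$. If $Bv^*$ also vanished on $[0,1]$, then Lemma \ref{thm:modes} would give $v^*=0$, and thus $Kq^*=0$ and $y^*=0$. By compactness, obtain $c_3>0$ such that, for all $Y^* \in \mathcal{S}$,
\[
\int_0^1 \sum_i \min(z_i^+,-z_i^-)\,|\ip{b_i}{v^*(t)}|\,dt \geq c_3
\]
Fix a positive integer $T$ such that $c_3T > c_2\sqrt T$.

Consider initial states with $R_n \triangleq U(Y_n(0)) \to +\infty$ and $Y_n(0)/R_n \to Y^*$, and fix the path of $W$. Since $z$ is bounded, $Y_n/R_n$ and $\tilde Y_n/R_n$ converge to $Y^*(\cdot)$ uniformly on $[0,T]$. It will be shown that
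\begin{equation}\label{eq:loss}
\limsup_{n} \bigl( U(\tilde Y_n(T)) - R_n \bigr) \leq -c_3T
\end{equation}
If $U(Y^*(T))<1$, then the left-hand side is $-\infty$. Otherwise, $Y^*(j) \in \mathcal{S}$ for $j=0,\ldots,T-1$. Suppose that $t>0$ and $\pm\ip{b_i}{v^*(t)}>0$. Then, just before time $t$, the element $i$ undergoes a monotone stroke whose length tends to infinity with $n$. Therefore, $z_{n,i}(t) \to z_i^\pm$. Equation \eqref{eq:loss} now follows from Eq. \eqref{eq:dU} by discarding the terms with $\tilde\xi$ and $C$ and using dominated convergence.

By Eqs. \eqref{eq:dom} and \eqref{eq:loss} and Fatou's lemma,
\[
\limsup_{U \to +\infty} \frac{P_T\mathcal{W}}{\mathcal{W}} \leq \E\, e^{\nu(U(Z(T)) - c_3T)}
\]
At $\nu=0$, the right-hand side equals $1$ and has a negative derivative. Thus, it is less than $1$ for all small $\nu>0$. Since $P_T\mathcal{W}$ is bounded on bounded sets, the second claim follows.
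\end{proof}

\section{Controllability and Convergence}\label{sec:mixing}

A structure at rest may carry a locked-in stress. The next lemma shows that a control can remove it: a vibration of amplitude $\varepsilon$ costs energy of order $\varepsilon^2$, whereas a stressed element that takes part in it dissipates energy of order $\varepsilon$.

\begin{lemma}\label{thm:access}
Suppose that (H1) and (H3) hold. Then, every state can be steered into every neighborhood of the origin.
\end{lemma}
\begin{proof}
Let $\mathcal{R}$ be the closure of the set of states that are reachable from the given state. By Proposition \ref{thm:existence}, no control leads out of $\mathcal{R}$. The set $\mathcal{R}_0 \triangleq \mathcal{R} \cap \{\xi=0\}$ is nonempty, because (H1) implies that $(F,G_1)$ is controllable. The minimizers of $\mathcal{V}$ on $\mathcal{R}_0$ form a nonempty compact set. By Eq. \eqref{eq:dV}, this set is positively invariant under free motion. Choose $X^*$ in it so that $|z^*|$ is minimal.

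Along the free motion from $X^*$, $\mathcal{V}$ is constant. By Eqs. \eqref{eq:p} and \eqref{eq:dV}, $Cv=0$, $\dot p=0$, and $z_i\dot z_i = z_iu_i \leq 0$ for all $i$. By the minimality of $|z^*|$, $z$ is constant. Thus, $Bv=0$ and $\ddot v=-Kv$. By Lemma \ref{thm:modes}, $X^*$ is an equilibrium point.

Suppose that $z_i^* \neq 0$ for some $i$. By (H1), obtain a smooth control $w$ on $[0,1]$ such that the solution $Y^0$ of Eq. \eqref{eq:linear} with $Y^0(0)=0$ has $\xi^0(1)=0$ and $z_i^*\ip{b_i}{v^0(1)}>0$. Apply $\varepsilon w$ to Eq. \eqref{eq:main}, starting at $X^*$. As $\varepsilon \to 0^+$, the solution satisfies $X - X^* = O(\varepsilon)$ on $[0,1]$. Moreover, $X(1) \in \mathcal{R}_0$, so that $\mathcal{V}(X(1)) \geq \mathcal{V}(X^*)$. Equation \eqref{eq:dV} gives $\int_0^1|z_j||\dot p_j|\,dt = O(\varepsilon^2)$ for every $j$. Consequently,
\begin{equation}\label{eq:smallp}
\int_0^1 |\dot p_j|\,dt = O(\varepsilon^2)
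\end{equation}
whenever $z_j^* \neq 0$. If $z_j^*=0$, then Eq. \eqref{eq:smallp} follows directly from Eq. \eqref{eq:p}.

Since $Kq + B^{\top}z = K_0q - B^{\top}p$, Eq. \eqref{eq:smallp} implies that $Y = Y^* + \varepsilon Y^0 + O(\varepsilon^2)$. Thus, $z_i^*u_i \gtrsim \varepsilon$ on a fixed interval that ends at $t=1$. There, $z_i$ is close to $z_i^*$, and Eqs. \eqref{eq:s1}--\eqref{eq:s3} give $|\dot p_i| \gtrsim \varepsilon$. This contradicts Eq. \eqref{eq:smallp}. Therefore, $z^*=0$. Hence, $Kq^*=0$, and $X^*$ is the origin.
\end{proof}

The noise does not act on $z$ directly. It will be shown to act on each $z_i$ separately through the position at which the element $i$ reverses.

\begin{lemma}\label{thm:reversal}
Suppose that an element starts at a given deformation $x_0$ with a given force $z_0$ in the interior of $I$. Suppose that its deformation increases to $\bar x$ and then decreases to $x$, or vice versa. Then, its final force is a continuously differentiable function $\zeta(\bar x,x)$. Moreover, $\partial\zeta/\partial\bar x \neq 0$ whenever the force $\bar z$ at the reversal is nonzero.
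\end{lemma}
\begin{proof}
The two cases are symmetric, so consider the first. Along a stroke, $dz/dx = a^\pm(z)$, and $z$ stays in the interior of $I$. Define $\Lambda^\pm(z) \triangleq \int_0^z dz'/a^\pm(z')$. Then,
\[
\Lambda^+(\bar z) = \Lambda^+(z_0) + \bar x - x_0, \quad \Lambda^-(\zeta) = \Lambda^-(\bar z) + x - \bar x
\]
Thus, $\partial\zeta/\partial\bar x = a^-(\zeta)\,(a^+(\bar z)/a^-(\bar z) - 1)$.
\end{proof}

\begin{proposition}\label{thm:doeblin}
Suppose that (H1) and (H2) hold. Then, there exist $T_1,c_1>0$, an open neighborhood $\mathcal{N}$ of the origin, and a nonempty open set $\mathcal{O}$, both in the space of full states, such that
\[
\Prob\bigl((Y(T_1),z(T_1)) \in \mathcal{B}\bigr) \geq c_1\Leb(\mathcal{B})
\]
for every initial full state in $\mathcal{N}$ and every Borel set $\mathcal{B} \subseteq \mathcal{O}$.
\end{proposition}
\begin{proof}
Write $x_i \triangleq \ip{b_i}{q}$. The first step is to find a motion of the linear model in which the elements reverse one at a time. Choose $\hat q$ such that $\ip{b_i}{\hat q} \neq 0$ and $\alpha_i \triangleq \ip{b_i}{K_0\hat q} \neq 0$ for all $i$. By (H2), the vectors $b_i/\alpha_i$ are distinct. Choose $\hat v$ such that the numbers $\ip{b_i}{\hat v}/\alpha_i$ are distinct.

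Consider the free solution of Eq. \eqref{eq:linear} through $(\hat q,h\hat v,0)$ at $t=0$. If $h=0$, then $\dot x_i(0)=0$ and $\ddot x_i(0)=-\alpha_i$. Therefore, on a fixed short interval around $0$ and for small $h>0$, neither $x_i$ nor $\ddot x_i$ vanishes, and $\dot x_i$ has exactly one zero,
\[
t_i = h\ip{b_i}{\hat v}/\alpha_i + O(h^2)
\]
Fix $h$ so that these zeros are distinct and interior. Shift time so that the interval becomes $[1,T_1]$, and denote the solution by $Y^0$. By (H1), obtain a control $w^0$, constant on $[1,T_1]$, that steers Eq. \eqref{eq:linear} from $0$ at time $0$ to $Y^0(1)$ at time $1$.

The second step is to vary the reversal positions. Start Eq. \eqref{eq:linear} from zero, and use smooth controls that vanish on $[0,1]$. By (H1), the states at the distinct times $t_1,\ldots,t_M,T_1$ can be prescribed independently. Hence, the linear map
\[
w \mapsto (Y(T_1),x_1(t_1),\ldots,x_M(t_M)) \in \R^{D+M}
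\]
has a linear right inverse $s \mapsto w_s$. Under the control $w^0+w_s$ with small $s$, the function $q$ is within $O(|s|)$ of $q^0$ in $C^2[1,T_1]$. Thus, $x_i$ still has a single nondegenerate extremum in this interval, at the time $t_i+O(|s|)$. Its value is $\bar x_i = x_i(t_i)+O(|s|^2)$. Therefore,
\begin{equation}\label{eq:envelope}
(Y(T_1),\bar x) = \Psi + s + O(|s|^2)
\end{equation}
where $\Psi$ is the value at $s=0$. Fix $\delta>0$ so small that these statements hold for $|s| \leq \delta$, with a remainder of norm at most $\delta/8$. Require also that, for $(Y,\bar x) \in \mathbb{B}(\Psi,2\delta)$, each $\bar x_i$ is bounded away from $0$, from $x_i^0(1)$, and from $\ip{b_i}{q}$.

The last step is to return to Eq. \eqref{eq:main}. Apply $\varepsilon(w^0+w_s)$ to it, starting at the origin. The solution is $O(\varepsilon)$, and $p=O(\varepsilon^2)$ by Eq. \eqref{eq:p}. Thus, as $\varepsilon \to 0^+$, $Y/\varepsilon$ converges uniformly to the solution of the linear model, and $q/\varepsilon$ converges in $C^2[1,T_1]$, both uniformly in $|s| \leq \delta$. For small $\varepsilon$, each element, therefore, reverses exactly once in $[1,T_1]$, and
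\[
(Y(T_1),\bar x) = \varepsilon(\Psi + s + r(s)), \qquad |r(s)| \leq \delta/4
\]
The state at time $1$ does not depend on $s$. By Lemma \ref{thm:reversal}, the full state at time $T_1$ is the image of $(Y(T_1),\bar x)$ under
\[
(Y,\bar x) \mapsto \Bigl(Y,\bigl(\zeta_i(\bar x_i,\ip{b_i}{q})\bigr)_{i=1}^M\Bigr)
\]
On the ball $\varepsilon\mathbb{B}(\Psi,2\delta)$, the forces at the reversals are $\bar z_i = \bar x_i + O(\varepsilon^2) \neq 0$. Hence, $\zeta_i$ is strictly monotone in $\bar x_i$, and the displayed map is continuous and injective on this ball. Fix such an $\varepsilon$, and apply Lemma \ref{thm:cover}.
\end{proof}

\begin{theorem}\label{thm:main}
Suppose that (H1) and (H2) hold. Then, the system given by Eq. \eqref{eq:main} has a stationary law if and only if (H3) holds. In this case, the stationary law $\pi$ is unique and absolutely continuous. Moreover, for every sufficiently small $\nu>0$, $\pi(e^{\nu U})$ is finite, and there exist $c_1,c_2>0$ such that
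\begin{equation}\label{eq:mixing}
|P_t\varphi(X) - \pi(\varphi)| \leq c_1e^{-c_2t}e^{\nu U(Y)}
\end{equation}
for all $t \geq 0$, all states $X=(Y,z)$, and all Borel functions $\varphi$ with $|\varphi| \leq e^{\nu U}$.
\end{theorem}
\begin{proof}
Suppose that (H3) holds. Identify $\mathcal{N}$ with its image in the state space, and fix a compact set $\mathcal{K}$ of states. A state that is close enough to the origin can be kept in $\mathcal{N}$ forever: a small control brings $\xi$ to zero, after which $\mathcal{V}$ does not increase under free motion. By Lemma \ref{thm:access}, continuity, and compactness, there exists $t_0$ such that every state in $\mathcal{K}$ can be steered into $\mathcal{N}$ at any prescribed time $t \geq t_0$. By lower semicontinuity, $\inf_{\mathcal{K}}P_t(\cdot,\mathcal{N})>0$.

By Proposition \ref{thm:doeblin}, for each sufficiently large $t$, the measures $P_t(X,\cdot)$ with $X \in \mathcal{K}$ dominate a common positive multiple of the Lebesgue measure on an open set. By Proposition \ref{thm:moments},
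\[
P_{nT}\mathcal{W} \leq \varrho\mathcal{W} + R/(1-\varrho)
\]
for all $n \geq 1$, and the sublevel sets of $\mathcal{W}$ are compact. Thus, Theorem \ref{thm:harris} applies to $P_{nT}$ for large $n$. Let $\pi$ be the resulting invariant law. Since $\pi P_t$ is also invariant for $P_{nT}$, $\pi$ is stationary. Equation \eqref{eq:mixing} extends to intermediate times by the bound $P_t\mathcal{W} \lesssim \mathcal{W}$ on $[0,nT]$.

The absolutely continuous part $\pi_a$ of $\pi$ is nonzero by the above minorization. By the last claim of Proposition \ref{thm:existence}, $\pi_aP_t$ is absolutely continuous. Since $\pi_aP_t \leq \pi$, it follows that $\pi_aP_t \leq \pi_a$. The two measures have the same mass, so they are equal. By uniqueness, $\pi=\pi_a$.

Suppose that (H3) fails. Obtain $\phi \neq 0$ with $K\phi=\omega^2\phi$, $C\phi=0$, and $B\phi=0$. Since $K_0$ is positive definite, $\omega \neq 0$. Thus,
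\[
JY \triangleq \ip{\phi}{v} + \ii\omega\ip{\phi}{q} + \phi^{\top}L(\ii\omega - F)^{-1}\xi
\]
is a function of the state. Direct substitution gives $JA_0=\ii\omega J$ and, along the solutions of Eq. \eqref{eq:main},
\[
d(JY) = \ii\omega JY\,dt + JG\,dW
\]
By (H1), $JG \neq 0$. Therefore, $e^{-\ii\omega t}JY(t) - JY(0)$ is Gaussian with variance $|JG|^2t$, and $|JY(t)| \to +\infty$ in probability. Hence, no stationary law exists.
\end{proof}

\begin{remark}
Condition (H2) cannot simply be omitted. If $b_1=b_2$ and $\psi_1=\psi_2$, then both $\{z_1=z_2\}$ and its complement are invariant, which rules out Eq. \eqref{eq:mixing}.
\end{remark}

The components of $q$ in $\ker K$ describe plastic drift. They diffuse, however weak the noise is:

\begin{corollary}\label{thm:drift}
Suppose that (H1)--(H3) hold and $e \in \ker K \setminus \{0\}$. Define $\bar v \triangleq \pi(\ip{e}{v})$. Then, for every initial full state, $(\ip{e}{q(t)} - \bar vt)/\sqrt t$ converges in law to a centered normal distribution with a positive variance.
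\end{corollary}
\begin{proof}
Define $\chi \triangleq \int_0^{+\infty}P_t(\ip{e}{v}-\bar v)\,dt$. By Theorem \ref{thm:main} with a small $\nu$, $\chi \in L^2(\pi)$. If $X(0)$ has the law $\pi$, then
\[
\Xi(t) \triangleq \chi(X(t)) - \chi(X(0)) + \ip{e}{q(t)-q(0)} - \bar vt
\]
is a martingale with stationary, ergodic, square-integrable increments. The central limit theorem for such martingales \cite{billingsley} gives convergence, with the variance $\E\,\Xi(1)^2$. Convergence of $P_t(X,\cdot)$ to $\pi$ in total variation transfers this to every initial state.

Suppose that the variance is zero. Since $\pi(\mathcal{N})>0$, there is an initial full state in $\mathcal{N}$ for which $\Xi(T_1)=0$ almost surely. Then, the full state at time $T_1$ lies in a Borel set that meets each line in the direction $e$ at most once. Such a set is Lebesgue null, which contradicts Proposition \ref{thm:doeblin}.
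\end{proof}

\section{Instability and Spontaneous Torsion}\label{sec:torsion}

Consider a rigid floor on two identical, symmetrically placed supports. Let $x$ be its translation and $\theta$ its scaled rotation, so that the deformations of the supports are $x \pm \theta$:
\begin{equation}\label{eq:floor}
\begin{cases}
dx = v\,dt\\
dv = -\left(kx + cv + \frac{z_1+z_2}{2}\right)dt + \sigma\,dW\\
\ddot\theta = -c\dot\theta - \omega^2\left(k\theta + \frac{z_1-z_2}{2}\right)\\
\dot z_1 = \psi(z_1,v+\dot\theta), \quad \dot z_2 = \psi(z_2,v-\dot\theta)
\end{cases}
\end{equation}
Here, $k,\sigma>0$ and $c \geq 0$ are fixed, and $\omega>0$ is the ratio of the torsional frequency to the lateral frequency. This is Eq. \eqref{eq:main} with $q=\sqrt2(x,\theta/\omega)$, $b_{1,2}=(1,\pm\omega)/\sqrt2$, $K=k\diag(1,\omega^2)$, and $C=\diag(c,c)$. Conditions (H2) and (H3) hold, but (H1) does not.

Throughout this section, it is also assumed that $a^\pm$ are differentiable on $I\setminus\{0\}$, with
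\begin{equation}\label{eq:regular}
|(a^\pm)'(z) - (a^\pm)'(\tilde z)| \lesssim |z-\tilde z|/|z|
\end{equation}
for all $z,\tilde z \in I\setminus\{0\}$. This permits a corner at $z=0$. By convention, $(a^\pm)'(0) \triangleq 0$ and $\partial_u\psi(z,0) \triangleq a^+(z)$.

Define $z \triangleq (z_1+z_2)/2$, $S \triangleq (x,v,z)$, and
\begin{equation}
\eta \triangleq \left(\theta,\dot\theta,\tfrac12(z_1-z_2)\right), \qquad \mathcal{M} \triangleq \{\eta=0\}
\end{equation}
Define also the following functions of the state:
\begin{align}
a &\triangleq \frac12\int_{-1}^1 \partial_u\psi(z_1,v+\vartheta\eta_2)\,d\vartheta\\
g &\triangleq \frac12\int_{-1}^1 \partial_z\psi(z+\vartheta\eta_3,v-\eta_2)\,d\vartheta
\end{align}
Then, with $s=\ii\omega$, every solution of Eq. \eqref{eq:floor} satisfies exactly
\begin{equation}\label{eq:cocycle}
\dot\eta = \mathcal{A}_s\eta, \qquad
\mathcal{A}_s \triangleq \begin{pmatrix} 0&1&0\\ ks^2&-c&s^2\\ 0&a&g \end{pmatrix}
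\end{equation}
Denote the fundamental matrix of Eq. \eqref{eq:cocycle} by $\Phi(t)$. Both $\mathcal{M}$ and its complement are invariant. The function $a$ is bounded and nonnegative, and $|g| \lesssim |v|+|\eta_2|$. Both functions are continuous at the points of $\mathcal{M}$ with $vz \neq 0$.

The drift of $v$ is a nonanticipating functional of $v$ of linear growth. By Girsanov's theorem (e.g., see Section 3.5 in Ref. \cite{ks}), the law of $v$ on a bounded interval, from any initial state, is equivalent to that of $v(0)+\sigma W$. In particular, almost surely, $v \neq 0$ at almost all times. On $\mathcal{M}$, the same is true of $z$, because $\dot z=v$ when $z=0$.

On $\mathcal{M}$, $a=\partial_u\psi(z,v)$, $g=\partial_z\psi(z,v)$, and $S$ is a 1-DOF oscillator that does not depend on $\omega$. Theorem \ref{thm:main} applies to it. Denote its stationary law by $\mu$. Along the stationary motion on $\mathcal{M}$, define, for every $s \in \mathbb{C}$,
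\begin{equation}
\lambda(s) \triangleq \lim_{t\to+\infty} t^{-1}\,\E\log\lVert\Phi(t)\rVert
\end{equation}
The limit exists by subadditivity, and $|\lambda(s)| \leq \E\lVert\mathcal{A}_s\rVert$. Since the motion is ergodic, $t^{-1}\log\lVert\Phi(t)\rVert \to \lambda(s)$ almost surely by the Furstenberg-Kesten theorem \cite{fkesten}. The matrix $\Phi(t)$ is an entire function of $s$. Thus, $\lambda$ is subharmonic, as the nonincreasing limit of the subharmonic functions $2^{-n}\E\log\lVert\Phi(2^n)\rVert$.

Only imaginary $s$ have a physical meaning. However, Eq. \eqref{eq:cocycle} preserves positivity for real $s$, which makes a lower bound accessible there. Subharmonicity will then transfer the bound to the imaginary axis. Define
\begin{equation}
\kappa \triangleq k+a, \qquad m \triangleq g/\kappa, \qquad \tau \triangleq \mu(\sqrt\kappa)
\end{equation}
The next lemma quantifies the roughness of the tangent stiffness $\kappa$.

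\begin{lemma}\label{thm:rough}
Along the stationary motion on $\mathcal{M}$,
\begin{equation}\label{eq:rough}
\E|\kappa(h)-\kappa(0)| + \E|m(h)-m(0)| \lesssim \sqrt h
\end{equation}
for $h \in (0,1]$. Moreover, there exists $\delta>0$ such that the event
\[
\mathcal{E}_h \triangleq \Bigl\{ \Bigl|\log\frac{\kappa(h)}{\kappa(0)}\Bigr| \geq 8\delta \;\wedge\; \sup_{[0,h]}|v| \leq 1 \Bigr\}
\]
satisfies $\Prob(\mathcal{E}_h) \gtrsim \sqrt h$ for all sufficiently small $h>0$.
\end{lemma}
\begin{proof}
All moments of $V \triangleq 1+\sup_{[0,1]}|S|$ are finite. Suppose that $H''$ is nonnegative, continuous, and compactly supported, and $H'(0)=0$. It\^o's formula and stationarity give
\[
\tfrac12\sigma^2\,\E H''(v) = \E[H'(v)(kx+cv+z)] \lesssim \int_{\R} H''
\]
Thus, $v(0)$ has a bounded density. If $v(0)v(h) \leq 0$, then either $|v(0)| \leq \sigma|W(h)|+\sqrt h$ or $V \gtrsim 1/\sqrt h$. Since $W$ is independent of $v(0)$, both events have probability $O(\sqrt h)$. Together with $|z(h)-z(0)| \lesssim hV$, this proves the bound for $\kappa$.

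By Eq. \eqref{eq:regular},
\[
|m(h)-m(0)| \lesssim |v(h)-v(0)| + V|v(0)|\min\Bigl(1,\frac{h}{|z(0)|}\Bigr)
\]
The first term has expectation $O(\sqrt h)$. For the second, redefine $H$ by $H(0)=0$ and $H'(z)=\min(1,h^2/z^2)$, so that $|H| \leq 2h$. It\^o's formula for $vH(z)$ gives
\[
\E[av^2H'(z)] = \E[H(z)(kx+cv+z)] \lesssim h
\]
Note that $a \geq 1/2$ in a fixed neighborhood of $z=0$, and $H' \lesssim h^2$ outside it. Hence, $\E[v^2H'(z)] \lesssim h$. The Cauchy-Schwarz inequality completes the proof of Eq. \eqref{eq:rough}.

From any initial state, some smooth velocity path on $[0,1]$ crosses zero at a moment when $z \neq 0$. Every uniform neighborhood of this path has positive probability, and Brownian local time at zero increases on every interval that contains a crossing. Thus, there exists $\delta_1>0$ such that, with positive probability, the local time of $v$ at zero increases on a subinterval of $[0,1]$ on which $|z|>\delta_1$ and $|x|<1/\delta_1$. By the occupation time formula, Fatou's lemma, and stationarity,
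\[
\Prob\bigl(0<|v(0)| \leq \sqrt h,\ |z(0)|>\delta_1,\ |x(0)|<1/\delta_1\bigr) \gtrsim \sqrt h
\]
for small $h$. Condition on such an initial state. While $|v| \leq 1$, the drift contributes $O(h)$ to $v$, whereas $W(h)$ is of order $\sqrt h$. Therefore, with a probability that is bounded away from zero, $v(0)v(h)<0$ and $|v| \leq 1$ on $[0,h]$. In this case, $z$ changes by $O(h)$, while $a$ switches between $a^+(z)$ and $a^-(z)$. Since $|a^+-a^-|$ is bounded away from zero on $\{|z| \geq \delta_1\}$, the second claim follows.
\end{proof}

\begin{lemma}\label{thm:lambda}
There exist $c_1,c_2>0$ such that
\begin{align}
\lambda(s) &\leq \tau\re s + c_1(1+\sqrt{|s|}) && \text{if } \re s \geq 0 \label{eq:upper}\\
\lambda(s) &\geq \tau s + c_2\sqrt s && \text{for large } s>0 \label{eq:lower}
\end{align}
\end{lemma}
\begin{proof}
Since $\lambda$ is locally bounded, suppose that $|s| \geq 1$. In this proof, write $y \triangleq s(k\eta_1+\eta_3)$. Equation \eqref{eq:cocycle} gives
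\begin{equation}\label{eq:fast}
\dot\eta_2 = sy - c\eta_2, \qquad \dot y = s\kappa(\eta_2+m\eta_3)
\end{equation}

For the upper bound, set $h \triangleq 1/|s|$. Let $r(t)$ and $\bar m(t)$ be the averages of $\sqrt\kappa$ and $m$ over $[t,t+h]$. Note that $r$ is bounded and bounded away from zero, and $\E r=\tau$. Define $\tilde\eta_2 \triangleq \eta_2+\bar m\eta_3$. Then,
\begin{align*}
\dot{\tilde\eta}_2 &= sy - c\eta_2 + \dot{\bar m}\eta_3 + \bar m\dot\eta_3\\
\dot y &= sr^2\tilde\eta_2 + s(\kappa-r^2)\tilde\eta_2 + s\kappa(m-\bar m)\eta_3\\
\dot\eta_3 &= a\tilde\eta_2 + (\kappa m-a\bar m)\eta_3
\end{align*}
In the coordinates $(r\tilde\eta_2+y,\,r\tilde\eta_2-y,\,\eta_3)$, the matrix of the system is, therefore, $\diag(sr,-sr,0)$ plus a remainder. The norm of the remainder is at most a constant multiple of
\[
|s||r-\sqrt\kappa| + |\dot r| + |s||\bar m-m| + |\dot{\bar m}| + 1 + m^2 + \bar m^2
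\]
By Eq. \eqref{eq:rough}, this expression has expectation $O(\sqrt{|s|})$. The change of coordinates is stationary, and the logarithms of its norm and of the norm of its inverse are integrable. Thus, it does not affect $\lambda$. Differentiating the logarithm of the Euclidean norm of a solution now gives Eq. \eqref{eq:upper}.

For the lower bound, suppose that $s$ is real and large. The off-diagonal entries of $\mathcal{A}_s$ are nonnegative. Hence, the solution with $\eta(0)=(1,1,1)$ has positive components. Then, $\dot y = s\kappa\eta_2+\tilde gy$, where $\tilde g \triangleq g\eta_3/(k\eta_1+\eta_3)$ satisfies $|\tilde g| \leq |g|$. Define
\[
\rho \triangleq \log(y/\eta_2), \qquad \ell \triangleq \rho - \tfrac12\log\kappa
\]
By Eq. \eqref{eq:fast},
\begin{align}
\dot\rho &= -2s\sqrt\kappa\sinh\ell + c + \tilde g \label{eq:rho}\\
\frac{d}{dt}\log(\eta_2y) &= 2s\sqrt\kappa\cosh\ell - c + \tilde g \label{eq:growth}
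\end{align}

Take $\delta$ from Lemma \ref{thm:rough}, and set $h \triangleq h_0/s$. Suppose that $|\ell(t)|<\delta$ and $|v| \leq 1$ on $[t,t+h]$. By Eq. \eqref{eq:rho}, $|\dot\rho| \lesssim s$ on this interval for as long as $\rho$ stays within $\delta$ of $\rho(t)$. Thus, for a sufficiently small constant $h_0>0$, $|\rho(t+h)-\rho(t)| \leq \delta$. Consequently, on the event $\mathcal{E}_h$ shifted by $t$, at least one of $|\ell(t)|$ and $|\ell(t+h)|$ is at least $\delta$. By Lemma \ref{thm:rough},
\[
\Prob(|\ell(t)| \geq \delta) + \Prob(|\ell(t+h)| \geq \delta) \gtrsim 1/\sqrt s
\]
uniformly in $t \geq 0$. Note also that
\[
\E[\sqrt\kappa\cosh\ell] \geq \tau + \sqrt k\,(\cosh\delta-1)\,\Prob(|\ell| \geq \delta)
\]
Take expectations in Eq. \eqref{eq:growth}, and average over a long time interval. For fixed $s$, $\log(\eta_2y)$ is at most $2\log\lVert\Phi\rVert$ plus a constant. Therefore, $2\lambda(s) \geq 2\tau s + c_3\sqrt s - c - \E|g|$, where $c_3>0$ does not depend on $s$. This proves Eq. \eqref{eq:lower}.
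\end{proof}

Define
\begin{equation}
\Omega \triangleq \{\omega>0 : \lambda(\ii\omega)>0\}
\end{equation}

\begin{proposition}\label{thm:density}
The set $\Omega$ has positive lower density.
\end{proposition}
\begin{proof}
Apply Lemma \ref{thm:poisson} to $\lambda(s)-\tau\re s$. Since $\lambda$ is even, Lemma \ref{thm:lambda} gives, for large $s>0$,
\[
c_2\sqrt s \leq \frac{2c_1}{\pi}\int_\Omega \frac{s(1+\sqrt\omega)}{s^2+\omega^2}\,d\omega
\]
For $R,s \geq 1$, the part of the integral over $\omega>Rs$ is at most $4\sqrt{s/R}$. Fix $R$ so large that this part contributes at most $c_2\sqrt s/2$ to the right-hand side. For $\omega \leq Rs$, the integrand is at most $2\sqrt{R/s}$. Therefore, $\Leb(\Omega\cap(0,Rs)) \gtrsim s$ for all large $s$.
\end{proof}

It remains to show that the torsion cannot avoid the unstable direction. Consider the Markov chain
\begin{equation}\label{eq:chain}
\bigl(X(n),\ \Phi(n)e/|\Phi(n)e|\bigr), \qquad n=0,1,2,\ldots
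\end{equation}
where $e \in \R^3$ is a unit vector and $s=\ii\omega$. Define
\begin{equation}
\mathcal{G}(X,e) \triangleq \E_X\log|\Phi(1)e|
\end{equation}
Then, $|\mathcal{G}| \lesssim 1+|X|$, locally uniformly in $\omega$. Recall that $vz \neq 0$ at almost all times along the motions on $\mathcal{M}$. By Proposition \ref{thm:existence} and dominated convergence, $\mathcal{G}$ is continuous and the kernel of the chain is weakly continuous, jointly in $(X,e,\omega)$, at every point with $X \in \mathcal{M}$.

\begin{lemma}\label{thm:irreducible}
Suppose that $\omega>0$ and $\hat\mu$ is an invariant law of the chain given by Eq. \eqref{eq:chain} that is concentrated on $\{X \in \mathcal{M}\}$. Then, $\hat\mu(\mathcal{G})=\lambda(\ii\omega)$.
\end{lemma}
\begin{proof}
For a state $S$ in $\mathcal{M}$, let $\mathcal{L}(S)$ be the linear subspace of all $e \in \R^3$ such that
\[
\limsup_{t\to+\infty} t^{-1}\log|\Phi(t)e| < \lambda(\ii\omega)
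\]
almost surely for the motion that starts at $S$.

It suffices to show that $\mathcal{L}(S)=\{0\}$ for all $S$. Indeed, by ergodic decomposition, $\hat\mu$ may be assumed ergodic. Its first marginal is $\mu$. By Birkhoff's theorem and the integrability of $\lVert\mathcal{A}_s\rVert$, $t^{-1}\log|\Phi(t)e| \to \hat\mu(\mathcal{G})$ almost surely for $\hat\mu$-almost every $(S,e)$. This limit is at most $\lambda(\ii\omega)$, and strict inequality would imply that $e \in \mathcal{L}(S)$.

By the Markov property, $\Phi(T)\mathcal{L}(S(0)) \subseteq \mathcal{L}(S(T))$ almost surely, for every initial state and every $T$. Thus, the Borel set $\{S : \mathcal{L}(S)=\R^3\}$ is absorbing. It is $\mu$-null by the Furstenberg-Kesten theorem, and hence empty by Eq. \eqref{eq:mixing}. Suppose that the largest dimension of $\mathcal{L}(S)$ is $1$ or $2$. Fix an initial state $S_0$ at which it is attained, and write $\mathcal{L}_0 \triangleq \mathcal{L}(S_0)$. Then, for every $T$, almost surely,
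\begin{equation}\label{eq:bundle}
\Phi(T)\mathcal{L}_0 = \mathcal{L}(S(T))
\end{equation}

A continuous velocity path $v$ that starts from $S_0$ determines a final state $S[v]$ and a fundamental matrix $\Phi[v]$. Call $v$ \emph{regular} if it is Lipschitz and has finitely many zeros. At a regular path, $\Phi[\cdot]$ is continuous in the uniform norm. It will be shown that, for regular paths of any durations,
\begin{equation}\label{eq:holonomy}
S[v]=S[\tilde v] \;\Rightarrow\; \Phi[v]\mathcal{L}_0=\Phi[\tilde v]\mathcal{L}_0
\end{equation}

Appending the same regular piece to both paths multiplies both matrices by the same invertible matrix. Thus, it may be assumed that, on a final interval $[T-1,T]$, $z$ lies in the interior of $I$ and does not vanish, and $v$ is affine with a single interior zero $t_1$. Choose smooth perturbations of $v$, supported in $(T-1,T]$ and linear in a parameter $\beta \in \R^3$, that change $(x(T),v(T),x(t_1))$ by $\beta$. As in Eq. \eqref{eq:envelope}, they change $(x(T),v(T),\bar x)$ by $\beta+O(|\beta|^2)$. By Lemma \ref{thm:reversal}, Lemma \ref{thm:cover} applies to the map $w \mapsto S[v(0)+\sigma w]$ on every sufficiently small ball of parameters.

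Fix a uniform neighborhood of $v$. By the equivalence of the laws of $v$ and $v(0)+\sigma W$, the paths in this neighborhood that satisfy Eq. \eqref{eq:bundle} contain a countable union of compact sets of full Wiener measure in it. By Lemma \ref{thm:cover}, the final states of these paths cover almost all of a neighborhood of $S[v]$. The same holds for $\tilde v$. Hence, there are paths $v'$ and $\tilde v'$, arbitrarily close to $v$ and $\tilde v$, that satisfy Eq. \eqref{eq:bundle} and have the same final state. Then, $\Phi[v']\mathcal{L}_0=\Phi[\tilde v']\mathcal{L}_0$, and Eq. \eqref{eq:holonomy} follows in the limit.

Now let $v$ be any regular path that ends at rest with a force $z \in (0,z^+)$, and write $\mathcal{L}_1 \triangleq \Phi[v]\mathcal{L}_0$. Append a stroke of signed length $\Delta \neq 0$ and duration $h$, with the velocity $6\Delta t(h-t)/h^3$ for $t \in [0,h]$. By rate independence, the final state does not depend on $h$. By Eq. \eqref{eq:holonomy}, neither does the image of $\mathcal{L}_1$. As $\Delta \to 0^\pm$, the fundamental matrix of the stroke tends to $\exp(h\mathcal{A}^\pm)$, where $\mathcal{A}^\pm$ is $\mathcal{A}_{\ii\omega}$ with $a=a^\pm(z)$ and $g=0$. Therefore, $\mathcal{L}_1$ is invariant under both $\mathcal{A}^+$ and $\mathcal{A}^-$.

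Suppose that $\mathcal{L}_1$ contains a vector with $\eta_2 \neq 0$. Applying $\mathcal{A}^+-\mathcal{A}^-$ shows that $(0,0,1) \in \mathcal{L}_1$. Applying $\mathcal{A}^+$ twice then gives $\mathcal{L}_1=\R^3$, which is excluded. Thus, $\eta_2=0$ on $\mathcal{L}_1$, and invariance forces $k\eta_1+\eta_3=0$. Hence, for every such path, $\mathcal{L}_1$ is the line spanned by $(1,0,-k)$.

Finally, fix $\Delta>0$ so large that the stroke ends at a force $z' \in (0,z^+)$ with $a^+(z')<a^+(z)$. The extended path is of the same kind, so the fundamental matrix of the stroke preserves this line for every $h$. Along the stroke, $\int g\,dt = \log(a^+(z')/a^+(z))$. Thus, as $h \to 0$, the matrix tends to $\diag(1,1,a^+(z')/a^+(z))$. Since $k>0$, the limit does not preserve the line, which is a contradiction.
\end{proof}

\begin{theorem}\label{thm:torsion}
Suppose that $\psi$ satisfies Eqs. \eqref{eq:element}--\eqref{eq:s3} and \eqref{eq:regular}, $k,\sigma>0$, and $c \geq 0$. Then, $\Omega$ is an open set of positive lower density. For every $\omega \in \Omega$, the system given by Eq. \eqref{eq:floor} has, in addition to the torsion-free stationary law $\mu$, a stationary law $\mu'$ such that $\mu'(\mathcal{M})=0$ and $\mu'(\dot\theta^2)>0$.
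\end{theorem}
\begin{proof}
Suppose that $\omega_n \to \omega>0$. For each $\omega_n$, the Krylov-Bogolyubov construction gives an invariant law $\hat\mu_n$ of the chain given by Eq. \eqref{eq:chain} with the first marginal $\mu$. These laws are tight, and each of their limit points is invariant for the parameter $\omega$. By Lemma \ref{thm:irreducible}, $\lambda(\ii\omega_n) \to \lambda(\ii\omega)$. Thus, $\Omega$ is open. Its lower density is positive by Proposition \ref{thm:density}.

Fix $\omega \in \Omega$, and suppose that every stationary law is concentrated on $\mathcal{M}$. Start the chain at a state with $\eta(0) \neq 0$ and $e=\eta(0)/|\eta(0)|$. Let $\hat\pi_n$ be the average of its laws at the times $0,\ldots,n-1$. Then,
\begin{equation}\label{eq:telescope}
\hat\pi_n(\mathcal{G}) = \frac1n\,\E\log\frac{|\eta(n)|}{|\eta(0)|}
\end{equation}
By Proposition \ref{thm:moments}, $\sup_t\E|X(t)|^2<+\infty$. Thus, a subsequence of $\hat\pi_n$ converges weakly to a law $\hat\mu$, and the upper limit of the right-hand side of Eq. \eqref{eq:telescope} is nonpositive.

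The first marginal $\pi_1$ of $\hat\mu$ is invariant for $P_1$ by the Feller property. The law $\int_0^1\pi_1P_t\,dt$ is stationary, and the complement of $\mathcal{M}$ is invariant. Therefore, $\pi_1(\mathcal{M})=1$. Consequently, $\mathcal{G}$ and the kernel of the chain are continuous at $\hat\mu$-almost every point. It follows that $\hat\mu$ is invariant for the chain. By uniform integrability and Lemma \ref{thm:irreducible},
\[
\hat\pi_n(\mathcal{G}) \to \hat\mu(\mathcal{G}) = \lambda(\ii\omega) > 0
\]
along the subsequence, which is a contradiction. Hence, some stationary law charges the complement of $\mathcal{M}$. Its normalized restriction $\mu'$ to this complement is stationary.

Suppose that $\mu'(\dot\theta^2)=0$. Then, almost surely, $\theta$ is constant, and $z_1-z_2=-2k\theta$ is a nonzero constant. However, both elements are then driven by $v$. From every initial state, $v$ makes a monotone stroke of any prescribed length with positive probability, and a long upward stroke brings both forces arbitrarily close to $z^+$. This contradiction completes the proof.
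\end{proof}

\begin{remark}
Suppose that $c>0$ and that the elements in Eq. \eqref{eq:floor} are replaced with linear or elastic-perfectly-plastic ones. Monotonicity of the flow rule then gives $\eta_3\dot\eta_3 \leq \eta_3\eta_2$, so that
\[
\frac{d}{dt}\left(k\eta_1^2+\omega^{-2}\eta_2^2+\eta_3^2\right) \leq -2c\,\omega^{-2}\eta_2^2
\]
Thus, $\dot\theta=0$ under every stationary law. The Duhem and the classical elastoplastic descriptions of the same floor can, therefore, differ qualitatively in their long-time behavior.
\end{remark}

\section{Bouc-Wen Structures}\label{sec:BW}

After the initial slope is normalized to one, the Bouc-Wen element reads
\begin{equation}\label{eq:BW}
\dot z = u - \beta|z|^{n-1}z|u| - \gamma|z|^nu
\end{equation}
with $n \geq 1$. It belongs to class I of Ref. \cite{imr} when $-\beta<\gamma\leq\beta$. The choice $n=1$, $\gamma=0$ gives the basic Dahl model. Equation \eqref{eq:BW} has the form of Eq. \eqref{eq:element} with
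\begin{equation}
a^\pm(z) = 1 \mp \beta|z|^{n-1}z - \gamma|z|^n
\end{equation}
and $z^\pm=\pm(\beta+\gamma)^{-1/n}$. Equations \eqref{eq:s1}--\eqref{eq:s3} hold throughout class I, including the boundary case $\gamma=\beta$. Equation \eqref{eq:regular} holds because $(a^\pm)'(z)$ and $z(a^\pm)''(z)$ are bounded on $I\setminus\{0\}$. Thus, Theorem \ref{thm:torsion} applies to every element of class I.

A standard model of a multistory building (cf. Ref. \cite{baber}) is
\begin{equation}\label{eq:building}
\begin{cases}
m_j(\ddot y_j+d_0\dot y_j) + Q_j - Q_{j+1} = -m_j\ddot y_g\\
Q_j = d_j\dot x_j + \alpha_jk_jx_j + (1-\alpha_j)k_jz_j\\
x_j = y_j - y_{j-1}
\end{cases}
\end{equation}
for $j=1,\ldots,N$, with $y_0=Q_{N+1}=0$. Here, $m_j,k_j>0$, $d_0,\ldots,d_N \geq 0$, $\alpha_j \in [0,1)$, and $z_j \in I_j$ is the state of an element of class I that is driven by $\dot x_j$. The ground acceleration $\ddot y_g$ is scalar white noise passed through a nonzero, stable, proper rational filter in a minimal realization. Suppose that all zeros of the filter are real. This covers unfiltered white noise and the Kanai-Tajimi and Clough-Penzien spectra.

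\begin{corollary}
Suppose that the linear building obtained by setting $z_j=x_j$ has no real eigenvalue, that is, all of its modes are undamped or underdamped. Then, the system given by Eq. \eqref{eq:building} satisfies (H1)--(H3). Thus, it has a unique stationary law, which is absolutely continuous and exponentially mixing. The drifts $x_j$ of the stories with $\alpha_j=0$ are excluded from the state, and each of them obeys a nondegenerate central limit theorem.
\end{corollary}
\begin{proof}
The vectors $b_j$ form a basis, which gives (H2) and (H3). Suppose that (H1) fails. By the Hautus test (e.g., see Ref. \cite{sontag}), obtain a left eigenvector of $A_0$, with an eigenvalue $s$, that annihilates $G$. Its mechanical part is nonzero, since the filter is controllable. Thus, $s$ is an eigenvalue of the linear building and is not real. Since the structural matrices are symmetric, the mechanical part corresponds to a mode shape $\phi \neq 0$ such that
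\[
(s^2+d_0s)m_j\phi_j + \hat Q_j - \hat Q_{j+1} = 0
\]
where $\hat Q_j \triangleq (k_j+sd_j)(\phi_j-\phi_{j-1})$ and $\phi_0=\hat Q_{N+1}=0$.

If $\sum_jm_j\phi_j \neq 0$, then this number and the filter part of the eigenvector form, up to sign, a left null vector of the system matrix of the filter at $s$. Then, $s$ is a zero of the filter, which is excluded. Hence, $\sum_jm_j\phi_j=0$, and summing the modal equations gives $\hat Q_1=0$. Since $k_j+sd_j \neq 0$ for all $j$, it follows successively that $\phi_1=0$, $\hat Q_2=0$, $\phi_2=0$, and so on. This contradicts $\phi \neq 0$. The remaining claims follow from Theorem \ref{thm:main} and Corollary \ref{thm:drift}: if $\alpha_j=0$, then $x_j$ differs from $\ip{e}{q}$, for some nonzero $e \in \ker K$, by a function of the state.
\end{proof}

\section{Conclusions and Future Work}\label{sec:conclusions}

For structures with saturating rate-independent Duhem elements that satisfy (H1) and (H2), the existence of a stationary response was characterized by a condition on the modes. The response was shown to be unique and exponentially mixing. It was also shown that a symmetric structure can have a stationary response that breaks its symmetry. A calculation that imposes the symmetry from the outset can, therefore, select an unstable response.

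Theorem \ref{thm:torsion} does not locate the unstable frequency ratios, and it is not claimed that they are small. Its proof uses mass-proportional damping and the roughness of the velocity under white noise. It remains open whether $\Omega$ contains all sufficiently large $\omega$, whether $\mu'$ is unique, and whether the instability persists under filtered loads. Extensions of Theorem \ref{thm:main} to parallel, degrading, or rate-dependent elements are also open. Unlike the results of Ref. \cite{mm}, the present results have not been verified in a proof assistant.

\appendices

\section{Notation, Conventions, Auxiliary Results}\label{sec:NCF}

The symbols $|\cdot|$, $\ip{\cdot}{\cdot}$, and $\lVert\cdot\rVert$ stand for the Euclidean norm, the inner product, and the operator norm. Paths carry the uniform norm. $\mathbb{B}(a,r)$ is an open ball, $\Leb$ is the Lebesgue measure, and $\ii$ is the imaginary unit. The relation $f \lesssim g$ means that $f$ is at most a positive constant times $g$, where the constant depends only on the data that are fixed in the given argument. The constants $c_1,c_2,c_3$ may change between statements. The lower density of $\Omega \subseteq (0,+\infty)$ is $\liminf_{R\to+\infty}\Leb(\Omega\cap(0,R))/R$.

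For a measure $\pi$, $\pi(\varphi) \triangleq \int\varphi\,d\pi$. A stationary law is a probability measure $\pi$ on the state space such that $\pi P_t=\pi$ for all $t \geq 0$. $\E_X$ is the expectation for the motion that starts at $X$.

The following form of Harris' theorem is proved in Ref. \cite{hm}:

\begin{theorem}\label{thm:harris}
Suppose that a Markov kernel $P$ and a measurable function $\mathcal{W} \geq 1$ satisfy $P\mathcal{W} \leq \varrho\mathcal{W}+R$ with $\varrho \in (0,1)$. Suppose that, for some $R'>2R/(1-\varrho)$, the measures $P(X,\cdot)$ with $\mathcal{W}(X) \leq R'$ dominate a common nonzero measure. Then, $P$ has a unique invariant law $\pi$, and $\pi(\mathcal{W})<+\infty$. Moreover, there exist $c_1,c_2>0$ such that $|P^n\varphi-\pi(\varphi)| \leq c_1e^{-c_2n}\mathcal{W}$ whenever $|\varphi| \leq \mathcal{W}$.
\end{theorem}

The next lemma is a standard consequence of the Phragm\'en-Lindel\"of principle:

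\begin{lemma}\label{thm:poisson}
Suppose that $f$ is subharmonic on $\mathbb{C}$ and $f(s) \lesssim 1+\sqrt{|s|}$ for $\re s \geq 0$. Then, for all $s>0$,
\[
f(s) \leq \frac1\pi\int_{\R}\frac{s\max(f(\ii\omega),0)}{s^2+\omega^2}\,d\omega
\]
\end{lemma}
\begin{proof}
The upper semicontinuous function $\max(f(\ii\omega),0)$ is the nonincreasing limit of nonnegative continuous functions that are $O(1+\sqrt{|\omega|})$. Subtract the Poisson integral of one of them from $f$. The difference is subharmonic in the right half-plane, has nonpositive upper limits on its boundary, and is bounded above by a multiple of $1+\sqrt{|s|}$. Thus, it is nonpositive (e.g., see Section 2.3 in Ref. \cite{ransford}). The claim follows by monotone convergence.
\end{proof}

The last lemma is a Lipschitz variant of the solid controllability argument of Ref. \cite{shirikyan}:

\begin{lemma}\label{thm:cover}
Suppose that $\Gamma(X,w) \in \R^n$ is a function of an initial state and a control on $[0,T]$ that is Lipschitz on bounded sets. Suppose that $s \mapsto w_s$ is an injective linear map from $\R^n$ into the smooth controls. Suppose also that, for some $\bar X$, $w^0$, and $\delta>0$,
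\[
\Gamma(\bar X,w^0+w_s) = \Theta(s+r(s)), \qquad |r(s)| \leq \delta/4
\]
whenever $|s| \leq \delta$, where $\Theta : \mathbb{B}(0,2\delta) \longrightarrow \R^n$ is continuous and injective. Then, $\mathcal{O} \triangleq \Theta(\mathbb{B}(0,\delta/2))$ is an open neighborhood of $\Gamma(\bar X,w^0)$. Moreover, let $\mathcal{T}_\varepsilon$ be the $\varepsilon$-neighborhood of $\{w^0+w_s : |s| \leq \delta\}$. For every sufficiently small $\varepsilon>0$, there exists $c_1>0$ such that
\[
\Prob\bigl(\Gamma(X,W) \in \mathcal{B} \wedge W \in \mathcal{T}_\varepsilon\bigr) \geq c_1\Leb(\mathcal{B})
\]
for all $X \in \mathbb{B}(\bar X,\varepsilon)$ and all Borel sets $\mathcal{B} \subseteq \mathcal{O}$.
\end{lemma}
\begin{proof}
By invariance of domain, $\Theta$ is a homeomorphism onto an open set. This gives the first claim. Orthogonal projection in the Cameron-Martin space yields $W=W^\perp+w_\Sigma$, where $\Sigma$ is a nondegenerate Gaussian vector in $\R^n$ that is independent of $W^\perp$. By the full support of the Wiener measure and Fubini's theorem, obtain $s_0$ such that $W^\perp+w_{s_0}$ is within $\varepsilon$ of $w^0$ with positive probability. Condition on such a value of $W^\perp$, and define, for $|s| \leq \delta$,
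\[
\tilde\Gamma(s) \triangleq \Gamma(X,W^\perp+w_{s_0}+w_s)
\]
The paths in this expression belong to $\mathcal{T}_\varepsilon$.

For small $\varepsilon$, the map $\Theta^{-1}\circ\tilde\Gamma$ is defined and differs from the identity by at most $\delta/2$. If $|s'|<\delta/2$, then $s \mapsto s'+s-\Theta^{-1}(\tilde\Gamma(s))$ maps the closed ball of radius $\delta$ into itself. By Brouwer's theorem, it has a fixed point. Hence, the image of $\tilde\Gamma$ contains $\mathcal{O}$. The Lipschitz constant of $\tilde\Gamma$ is bounded uniformly in $X$ and in the admitted values of $W^\perp$. Therefore, $\Leb(\mathcal{B}) \lesssim \Leb(\tilde\Gamma^{-1}(\mathcal{B}))$. Since the density of $\Sigma-s_0$ is bounded away from zero on the ball, integration over $W^\perp$ completes the proof.
\end{proof}

\end{document}
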